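# Validating sparse tunnel designs under uncertain demands: a barrier for RLT and a deterministic construction

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator who routes over pre-selected tunnels wants few tunnels, and a proof that they can carry every demand of interest. The Reformulation-Linearization Technique (RLT) has been proposed as a source of such proofs. We ask whether any sparse design can pass this validation, even one built for the purpose.

On the binary fat-tree with $N$ hosts, under all routable demands, none can pass at a low level. For every choice of $k$ tunnels per pair, the level-$r$ RLT bound on link utilization is $\Omega(\sqrt{N/\log N}/(kr))$. The reason is a general limit on how far RLT can improve on demand-independent splitting for down-closed demand sets.

We then show that the guarantee can be built into the design. On the same network, for any fixed $\varepsilon>0$, we deterministically construct $(\log N)^{O(\log\log N)}$ tunnels per pair with worst-case utilization at most $1+\varepsilon$. For every undirected $n$-node network with arbitrary capacities, we deterministically construct, in polynomial time, $k(\log n)^{O(\log\log n)}$ tunnels per pair. On every demand, they are within a factor $O(\log^5 n\log\log n)$ of the best $k$ tunnels per pair chosen with knowledge of that demand.

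## 1 Introduction

Wide-area networks commonly install a few tunnels for each source-destination pair, and rebalance traffic across them as demands change. Rebalancing is cheap, but replacing tunnels is not. An architect therefore wants to know in advance that the installed tunnels will suffice.

Chang, Rao and Tawarmalani [3] formulate this validation task as a bilinear program, and bound its value with the first level of the RLT hierarchy [17]. Separately, Zuzic, Haeupler and Roeyskoe [19] show that a few randomly sampled tunnels perform well with high probability. This suggests sampling designs until one passes validation, or searching directly for a design with a good RLT bound.

Both procedures assume that some sparse design passes. To our knowledge, this assumption has not been examined. An ordinary relaxation gap would not refute it, since an architect could avoid the designs on which the relaxation is weak.

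We show that the assumption fails. For any tunnels and any down-closed demand polytope, level $r$ of RLT improves on the best demand-independent split by a factor of at most $2\rho r$. Here $\rho=1$ if the polytope is described directly, and $\rho=O(\log n)$ if the routable demands of an undirected network are described by flow variables. Consequently, certifying constant utilization on an $N$-host fat-tree with $k$ tunnels per pair requires $kr=\Omega(\sqrt{N/\log N})$, however the tunnels are chosen.

This leaves the question of whether a sparse design with a certain guarantee can be found efficiently at all. We show that it can, by choosing tunnels with explicit randomness extractors. On fat-trees, $(\log N)^{O(\log\log N)}$ such tunnels per pair achieve utilization $1+\varepsilon$ for any fixed $\varepsilon>0$, although every fixed RLT level reports at least $N^{1/2-o(1)}$. On any undirected network, $k(\log n)^{O(\log\log n)}$ tunnels per pair match every $k$-tunnel design on every demand, up to a polylogarithmic factor. We know of no earlier deterministic polynomial-time construction for general networks that combines a polylogarithmic ratio with $n^{o(1)}$ tunnels per pair.

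## 2 Motivation

**Validating a given design.** The benchmark in [3] is Oblivious Tunneling, in which split ratios do not depend on the demand. RLT can beat it: on one Abilene design the two bounds are 3 and 2.4. For sparse designs, however, adaptation can be worth a polynomial factor [19]. The usefulness of the framework depends on how much of this factor it can certify.

**Designing for validation.** A relaxation can also drive synthesis, as it does for capacity augmentation in [3]. A lower bound that holds for all designs limits every such procedure.

**Building in the guarantee.** Sampling usually produces a good design, but we know of no efficient test that certifies the sample. A deterministic construction with a proved bound needs no test.

## 3 Formalizing tunnel validation

### 3.1 Problem structure

A network is a connected simple undirected graph with $n$ nodes and positive rational link capacities $c_e$. Modeling each link as two opposite links of capacity $c_e$ changes utilizations by a factor of at most two. Logarithms are to base 2.

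A commodity $i$ is an ordered pair of distinct nodes. A *design* $T$ gives each commodity a nonempty set $T_i$ of simple paths, called tunnels. It is a *$k$-tunnel design* if $|T_i|\le k$ for all $i$. For a demand $x\ge0$, let $U(T,x)$ be the least maximum link utilization achievable by splitting each $x_i$ over $T_i$.

The demands of interest form a polytope $X$. It is *down-closed* if $x\in X$ and $0\le x'\le x$ imply $x'\in X$. An example used in [3] is the set of *routable* demands, which unrestricted multicommodity flow (MCF) can carry with utilization at most 1.

By LP duality, the worst-case utilization is

$$U^*(T)=\max_{x\in X}U(T,x)=\max_{x\in X,\ (\lambda,v)\in\Lambda}\ \sum_i x_iv_i. \tag{1}$$

Here $\lambda(p)=\sum_{e\in p}\lambda_e$, and $\Lambda$ is defined by

$$\lambda\ge0,\qquad \sum_e c_e\lambda_e=1,\qquad 0\le v_i\le\lambda(p)\quad\forall i,\ p\in T_i. \tag{2}$$

This is formulation (V) of [3] with the constraints $v\ge0$ added. They preserve its value and can only tighten its relaxations.

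We write $\mathrm{OBL}(T)$ for the least worst-case utilization over $X$ when the split ratios must be fixed in advance.

### 3.2 The RLT hierarchy

The set $X$ may be given as the projection of a polytope $Z$ in variables $(x,f)$. Let $\rho\ge1$ be such that some linear map $S$ satisfies

$$(x,Sx)/\rho\in Z\qquad\forall x\in X. \tag{3}$$

Without auxiliary variables, $\rho=1$. When $Z$ describes the routable demands by MCF constraints, $S$ can be any oblivious routing and $\rho$ its competitive ratio. Räcke's theorem [15] then gives $\rho=O(\log n)$.

A *factor* is an affine function of $(x,f)$ that is nonnegative on $Z$, or an affine function of $(\lambda,v)$ that is nonnegative on $\Lambda$. A *level-$r$ solution* is a linear functional $L$ on polynomials of degree at most $r+1$ such that $L(1)=1$ and $L$ is nonnegative on every product of at most $r+1$ factors. The bound $\mathrm{RLT}_r(T)$ is the maximum of $L(\sum_i x_iv_i)$ over these solutions.

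This definition includes all products of constraints. An implementation that keeps only some of them returns a bound at least as large.

### 3.3 Fat-trees

We use a general form of Leiserson's fat-trees [12]. Take a tree in which each node $w$ has an integer *dimension* $m(w)\ge0$, and adjacent dimensions differ by at most one. For a tree edge $\tau=ww'$, put $m(\tau)=\max\{m(w),m(w')\}$.

The fat-tree has a switch $(w,z)$ for each $z\in\{0,1\}^{m(w)}$. It has a link $(\tau,z)$ for each $z\in\{0,1\}^{m(\tau)}$, joining the switches at $w$ and $w'$ whose labels are prefixes of $z$. Any sufficiently long bit string *lifts* a tree path to a fat-tree path, by selecting the switches and links labeled by its prefixes.

The *binary fat-tree* $F_d$ comes from the complete binary tree of height $d$, with each node's dimension equal to its height. Its $N=2^d$ leaf switches are the hosts, and its commodities are the ordered pairs of distinct hosts. It has $2Nd$ links and maximum degree at most 4. Each link has capacity $1/2$.

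A demand on $F_d$ is routable exactly when each host sends and receives at most one unit in total. This is necessary because a host has two links. Conversely, such a demand puts at most $2^{m(\tau)-1}$ units on tree edge $\tau$, so lifting by a uniform string puts at most $1/2$ on each link. This routing is linear, so $\rho=1$ for the MCF description as well.

## 4 Limits of validation by relaxation

Our first result compares the entire hierarchy with Oblivious Tunneling.

**Proposition 1.** *Let $X$ be down-closed, with a description satisfying (3). For every design $T$ and every $r\ge1$,*

$$\frac{\mathrm{OBL}(T)}{2\rho r}\le \mathrm{RLT}_r(T)\le \mathrm{OBL}(T).$$

The proof (see Appendix) converts the adversary's optimal strategy against fixed splits into a first-level solution. It then symmetrizes $r$ copies of that solution. In particular, for a directly described down-closed set, the first level gains at most a factor of two over the benchmark.

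Fixed splits over few tunnels are subject to the classical lower bound for deterministic oblivious routing [2, 10]. Proposition 1 transfers that bound to certificates for adaptive splits.

**Proposition 2.** *Let $X$ be the routable demands of $F_d$, described directly or by MCF constraints. Every $k$-tunnel design $T$ satisfies*

$$\mathrm{RLT}_r(T)\ge\frac{1}{2kr}\left\lfloor\sqrt{\frac{N}{24\log N}}\right\rfloor.$$

The tunnels here may be arbitrary paths, including ones that are not lifts.

## 5 Synthesizing tunnels with guarantees

### 5.1 Balancing traffic at every scale

We replace the uniform string in §3.3 by a short, fixed list of strings. Different tree edges read prefixes of different lengths, so the same lists must balance traffic at every length.

A *token* is a piece of traffic with a distinct name $a\in\{0,1\}^\nu$ and a weight $x_a\in[0,1]$. Its list consists of the strings $H(a,y)$, where $y$ ranges over a set of seeds. We write $\mathbb E_y$ for the average over seeds.

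**Proposition 3.** *Let $\nu\ge2$ and $1\le g\le\nu$ be integers, and let $0<\eta\le1$. There are a seed set $Y$ of size $(\nu/\eta)^{O(\log(2\nu/g))}$ and a map $H:\{0,1\}^\nu\times Y\to\{0,1\}^\nu$, computable in time $\mathrm{poly}(\nu/\eta)$, with the following property.*

*For all weights $x_a\in[0,1]$ with total $\mu$, and every $0\le m\le\nu$, there are fractions $\kappa(a,y)\in[0,1]$ such that $\mathbb E_y\kappa(a,y)\ge1-\eta$ for every $a$, and, for every $z\in\{0,1\}^m$,*

$$\sum_a x_a\,\mathbb E_y\big[\kappa(a,y)\,\mathbf 1\{H(a,y)\text{ begins with }z\}\big]\le(1+\eta)\mu2^{-m}+\eta2^g. \tag{4}$$

The map $H$ is fixed in advance, while the fractions $\kappa$ adapt to the demand.

**Routing with the lists.** Consider a fat-tree with dimensions at most $\nu$. Suppose each token follows a tree path of at most $\ell$ edges, where $\ell\eta<1$. Give token $a$ the lifts selected by the strings $H(a,y)$.

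For each tree edge $\tau$, let $\mu_\tau$ be the weight of the tokens using it. Apply Proposition 3 to these tokens with $m=m(\tau)$, obtaining $\kappa_\tau$. Let $\kappa(a,y)$ be the minimum of $\kappa_\tau(a,y)$ along the path of $a$. Since $1-\kappa\le\sum_\tau(1-\kappa_\tau)$, we have $\mathbb E_y\kappa(a,y)\ge1-\ell\eta$.

Now split $x_a$ among its lifts in proportion to $\kappa(a,y)$. By (4), each link over $\tau$ carries at most

$$\frac{(1+\eta)\mu_\tau2^{-m(\tau)}+\eta2^g}{1-\ell\eta}. \tag{5}$$

The network need not compute $\kappa$, since the usual splitting LP achieves a utilization at least as low.

**Proposition 4.** *Fix $0<\varepsilon\le1$, and let $X$ be the routable demands of $F_d$. A deterministic polynomial-time algorithm constructs a design $T$ with $(\log N)^{O(\log\log N)}$ tunnels per pair and $U^*(T)\le1+\varepsilon$.*

By Proposition 2, RLT needs level $N^{1/2-o(1)}$ to certify even polylogarithmic utilization for this design.

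### 5.2 General networks

For a general network, we build a virtual fat-tree from a hierarchical decomposition, and map each virtual link to one physical path.

**Proposition 5.** *Consider a network with at most $n$ nodes and integer capacities in $[1,n^4]$. Let $k\le n^2$, $\nu=\lceil6\log n\rceil+2$ and $1\le g\le\nu$. In deterministic time $\mathrm{poly}(n)$, one can construct a design $T$ with $k\,\nu^{O(\log(2\nu/g))}$ tunnels per pair such that every routable demand with all $x_i\le k$ satisfies*

$$U(T,x)=O(2^g\log^4n\log\log n).$$

For example, with unit capacities and maximum degree $\Delta$, every routable demand has $x_i\le\Delta$. Taking $g=1$ gives $\Delta(\log n)^{O(\log\log n)}$ tunnels per pair that are within a polylogarithmic factor of unrestricted MCF.

In general, MCF may spread one commodity over so many thin paths that no sparse design can match it. The appropriate benchmark is then the best sparse design. Separating commodities by the capacities of the links they can use gives our main constructive result.

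**Proposition 6.** *For every undirected network with arbitrary capacities and every $k\ge1$, a deterministic polynomial-time algorithm constructs a design $T$ with at most $k(\log n)^{O(\log\log n)}$ tunnels per pair such that*

$$U(T,x)\le O(\log^5n\log\log n)\cdot U(T',x)$$

*for every demand $x$ and every $k$-tunnel design $T'$. For fixed $0<\varepsilon\le1$, the same holds with $k(\log n)^{O(\log(2/\varepsilon))}$ tunnels per pair and factor $O(n^\varepsilon)$.*

The design $T'$ may depend on $x$, whereas $T$ depends only on the network and $k$. Thus one design approximates the optimal $k$-tunnel design for every uncertainty set simultaneously, at the stated cost in extra tunnels.

## 6 Related work

Hajiaghayi, Kleinberg and Leighton [8] introduced semi-oblivious routing. They showed that even polynomially many tunnels can lose a factor $\Omega(\log n/\log\log n)$ against MCF. Selecting tunnels from an oblivious routing was evaluated in [3, 11].

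The closest theoretical work is [19]. It shows that $O(\log n/\log\log n)$ sampled paths per pair are $O(\log^3n/\log\log n)$-competitive for integral routing of $\{0,1\}$-demands. For arbitrary demands, it models capacities by parallel edges and adds as many paths as the pair's minimum cut. On $\{0,1\}$-demands, sampling uses fewer tunnels and has a better ratio than our construction. In contrast, Proposition 6 has no failure probability, and its tunnel count does not depend on capacities or cuts. Its benchmark is the optimal $k$-splittable flow [1].

The routing rules of [7, 19] are deterministic once installed, but are obtained by random sampling. Deterministic expander routing [4] does not restrict each pair to a short list fixed in advance.

Poss and Raack [14] identified demand sets on which affine routing reduces to static routing. Chang et al. [3] showed that first-level RLT is at least as tight as affine policies. Proposition 1 limits the gain at every level, and allows auxiliary variables. Its symmetrization step is borrowed from symmetric extensions in quantum information [5].

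Our construction also draws on several existing ideas. Repeated extraction from one source is due to Wigderson and Zuckerman [18], who applied it to nonblocking networks. Musatov, Romashchenko and Shen [13] defined prefix extractors and proved their existence probabilistically. They also passed poorly served items to further rounds, as we do. We use the extractors of [6], the decomposition of [9] and the rounding method of [16].

## 7 Conclusions

We have shown that, on fat-trees under all routable demands, low RLT levels cannot certify good utilization for any sparse design. We have also shown that sparse designs with proved guarantees can be constructed deterministically on every undirected network.

The results are asymptotic, and we do not claim that the tunnel counts are practical at current network sizes. Two questions remain open: whether a polylogarithmic tunnel count and ratio can be achieved together deterministically, and whether semidefinite relaxations avoid the barrier of Proposition 2.

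## A Appendix

**Results used.** We rely on two published theorems.

*Extractors [6].* For all integers $b\ge t\ge1$ and all $0<\delta<1$, there is a polynomial-time computable map $E(a,y)$ with $b$ input bits, $O(\log(b/\delta))$ seed bits and $\lceil t/2\rceil$ output bits, with the following property. If no value of $a$ has probability above $2^{-t}$, and $y$ is uniform and independent of $a$, then $E(a,y)$ is within total variation distance $\delta$ of uniform.

*Decomposition [9].* Consider a network with at most $n$ nodes and integer capacities bounded by $\mathrm{poly}(n)$. Let $u(C)$ be the capacity leaving a node set $C$. In deterministic time $\mathrm{poly}(n)$, one can recursively partition the nodes into clusters, down to singletons and with depth $h=O(\log n)$, so that the following holds. If a demand has at most $u(C)$ units with exactly one end in $C$, for every cluster $C$, then MCF routes it with utilization $O(\log^2n\log\log n)$.

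**Proof of Proposition 1:** For the upper bound, let $\alpha$ be an optimal fixed split, and let $\mathrm{load}_e(x)$ be the resulting load on $e$. Applying $L$ to the products $x_i(\lambda(p)-v_i)$ and $\lambda_e(c_e\mathrm{OBL}-\mathrm{load}_e(x))$ gives

$$\sum_iL(x_iv_i)\le\sum_i\sum_{p\in T_i}\alpha_pL(x_i\lambda(p))=\sum_eL(\lambda_e\,\mathrm{load}_e(x))\le\mathrm{OBL}.$$

For the lower bound, consider the game in which one player picks a fixed split, and the other picks a link and a vertex of $X$. The payoff is that link's utilization. In an optimal mixed strategy of the second player, let $\pi_e$ be the probability of link $e$. Let $x^e\in X$ be the conditional mean demand, with $x^e=0$ if $\pi_e=0$. The minimax theorem gives

$$\mathrm{OBL}=\sum_i\sigma_i,\qquad \sigma_i=\min_{p\in T_i}\sum_{e\in p}\frac{\pi_e}{c_e}x^e_i.$$

*A bilinear form.* Let $M_i=\max_{x\in X}x_i$, and let $\mathbf e_i$ be the $i$th unit vector. Down-closure gives $0\in X$ and $M_i\mathbf e_i\in X$. For affine functions $\varphi$ of $x$ and $\psi$ of $(\lambda,v)$, define the bilinear form $\Phi(\varphi,\psi)$ by

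$$\Phi(\varphi,\lambda_e)=\frac{\pi_e}{2c_e}\big(\varphi(x^e)+\varphi(0)\big),\qquad \Phi(\varphi,v_i)=\frac{\sigma_i}{2M_i}\varphi(M_i\mathbf e_i),$$

$$\Phi(\varphi,1)=\sum_ec_e\Phi(\varphi,\lambda_e).$$

If $M_i=0$, set $\Phi(\varphi,v_i)=0$; the checks below are then immediate for that $i$. We have $\Phi(1,1)=1$ and $\Phi(x_i,v_i)=\sigma_i/2$.

Suppose $\varphi\ge0$ on $X$. For $x\in X$, down-closure gives

$$\varphi(x)+\varphi(0)=\varphi(x-x_i\mathbf e_i)+\varphi(x_i\mathbf e_i)\ge\varphi(x_i\mathbf e_i)\ge\frac{x_i}{M_i}\varphi(M_i\mathbf e_i).$$

Apply this at $x=x^e$, multiply by $\pi_e/(2c_e)$, and sum along $p\in T_i$. The result is $\Phi(\varphi,\lambda(p)-v_i)\ge0$.

Moreover, $\Phi(\varphi,\cdot)$ is nonnegative on $1$, $\lambda_e$ and $v_i$, and vanishes on $\sum_ec_e\lambda_e-1$. By Farkas' lemma, $\Phi(\varphi,\psi)\ge0$ whenever $\psi\ge0$ on $\Lambda$.

To include auxiliary variables, let $s(x)=(x,Sx)/\rho$. For affine functions $\varphi$ of $(x,f)$, put $\Psi(\varphi,\psi)=\Phi(\varphi\circ s,\psi)$. By (3), $\Psi$ is nonnegative on pairs of factors. Also $\Psi(1,1)=1$ and $\Psi(x_i,v_i)=\sigma_i/(2\rho)$.

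*Extension to level $r$.* Define

$$L(\varphi_1\cdots\varphi_r\,\psi_1\cdots\psi_r)=\frac1{r!}\sum_{\xi}\prod_{j=1}^r\Psi(\varphi_j,\psi_{\xi(j)}),$$

where $\xi$ ranges over permutations and shorter products are padded with ones. The right side is multilinear and symmetric in each group. Polynomials of degree at most $r$ form the $r$th symmetric power of the affine functions. Hence $L$ is well defined on polynomials of degree at most $r$ in each group of variables.

The only monomials of total degree at most $r+1$ not yet covered involve a single group. On polynomials in the first group alone, $L$ is evaluation at the point where each affine $\varphi$ has value $\Psi(\varphi,1)$. Use this evaluation in degree $r+1$ as well, and treat the second group likewise.

Every product of at most $r+1$ factors now has nonnegative value, so $L$ is a level-$r$ solution. Finally,

$$L(x_iv_i)=\frac1r\Psi(x_i,v_i)+\Big(1-\frac1r\Big)\Psi(x_i,1)\Psi(1,v_i)\ge\frac{\sigma_i}{2\rho r}.$$

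Summing over $i$ completes the proof. ∎

**Proof of Proposition 2:** Let $q=\lfloor\sqrt{N/(24d)}\rfloor$, and assume $q\ge1$. Since $\rho=1$, it suffices to show $\mathrm{OBL}(T)\ge q/k$. We follow the counting argument of [2, 10].

Given a fixed split, choose for each pair a tunnel with share at least $1/k$. For a host $t$, let $S_t$ be the set of links lying on at least $q$ chosen tunnels to $t$. Let $V_t$ consist of $t$ and the endpoints of these links.

The chosen tunnel to $t$ from a host outside $V_t$ enters $V_t$ on a link outside $S_t$. Since degrees are at most 4,

$$N\le|V_t|+4(q-1)|V_t|\le4q(2|S_t|+1).$$

As $N>4q$, the set $S_t$ is nonempty, and so $|S_t|\ge N/(12q)$. There are $2Nd$ links, so some link belongs to at least $N/(24qd)\ge q$ of the sets $S_t$.

Take $q$ of these destinations. For each, at least $q$ sources have a chosen tunnel through that link, so we can greedily select distinct sources. Give each of the resulting $q$ pairs demand $1/2$. This demand is routable. The fixed split puts at least $q/(2k)$ on the link, whose capacity is $1/2$. ∎

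**Proof of Proposition 3:** Set $t_1=g$ and $t_{j+1}=t_j+\lceil t_j/2\rceil$. Let $J$ be the least index with $t_{J+1}\ge2\nu$, so $1\le J=O(\log(2\nu/g))$. Put

$$\delta=\frac{\eta^2}{2J},\qquad R=\nu+\lceil\log(2/\eta)\rceil,\qquad P_0=\lceil\log(2R/\eta)\rceil,\qquad B=2^{g-P_0}.$$

Pad names to $2\nu$ bits, and let $E_j$ be the extractor with parameters $t_j$ and $\delta$. A seed is a tuple $y=(y_0,\ldots,y_J)$, where $y_0$ has $P_0$ bits and $y_j$ is a seed for $E_j$. Form the concatenation

$$y_0\,\|\,E_1(a,y_1)\,\|\cdots\|\,E_J(a,y_J).$$

Block $j$ ends at position $P_j=P_0+t_{j+1}-g$. Thus $P_J\ge\nu$ and $B2^{P_{j-1}}=2^{t_j}$. Let $H(a,y)$ be the first $\nu$ bits. The total seed length is $O(J\log(\nu/\eta))$, as required.

We call the left side of (4) the *load* of $z$, and use the same term for prefixes of the full concatenation. The *discarded weight* is $\sum_ax_a\mathbb E_y[1-\kappa(a,y)]$.

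*Claim.* For any weights in $[0,1]$ with total $\mu$, and any $m\le P_j$, there are fractions $\kappa$, depending only on $a,y_0,\ldots,y_j$, that discard at most $j\delta\mu$ and give each $m$-bit prefix load at most $\max\{\mu2^{-m},B\}$.

We use induction on $j$. For $j=0$ the prefix is uniform, and $\kappa=1$ works. Let $j\ge1$. We may assume $m=P_{j-1}+m'$ with $m'>0$.

If $\mu\le2^{t_j}$, apply the induction hypothesis at length $P_{j-1}$. Each such prefix has load at most $B$, and so does each of its extensions.

Otherwise, draw $a$ with probability $x_a/\mu\le2^{-t_j}$. Let $\zeta(a,y_j)$ be the first $m'$ bits of $E_j(a,y_j)$. Its distribution $Q$ is within $\delta$ of uniform. When $\zeta=z$, retain the fraction $\gamma_z=\min\{1,2^{-m'}/Q(z)\}$, with $\gamma_z=1$ if $Q(z)=0$. This discards

$$\mu\sum_z\big(Q(z)-2^{-m'}\big)^+\le\delta\mu.$$

For each $z$, the retained weights

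$$x^z_a=x_a\gamma_z\Pr_{y_j}[\zeta(a,y_j)=z]$$

lie in $[0,1]$ and total at most $\mu2^{-m'}$. Apply the induction hypothesis to them at length $P_{j-1}$, obtaining $\kappa^z$. Set $\kappa=\gamma_z\kappa^z$ when $\zeta(a,y_j)=z$.

The seed $y_j$ is independent of the earlier seeds. Hence the load of a prefix $z'\|z$ equals the load of $z'$ under $(x^z,\kappa^z)$, which is at most $\max\{\mu2^{-m},B\}$. The recursive calls together discard at most $(j-1)\delta\mu$. This proves the claim.

*A guarantee for each token.* Apply the claim with $j=J$. Tokens with $\mathbb E_y\kappa(a,y)<1-\eta$ have total weight at most $J\delta\mu/\eta=\eta\mu/2$. Fix $\kappa$ for all other tokens, and repeat on these tokens alone, with their original weights.

After $R$ rounds, the remaining weight is at most $2^{\nu-R}\le\eta/2$. Set $\kappa=1$ for the remaining tokens. Every token now has $\mathbb E_y\kappa\ge1-\eta$, and each prefix has load at most

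$$\frac{\mu2^{-m}}{1-\eta/2}+RB+\frac\eta2\le(1+\eta)\mu2^{-m}+\eta2^g. \qquad ∎$$

**Proof of Proposition 4:** Use one token per commodity, with $\nu=\ell=2d$, $g=1$ and $\eta=\varepsilon/(10d)$. A routable demand has token weights at most one, and $\mu_\tau\le2^{m(\tau)-1}$. By (5), utilization is at most

$$\frac{1+5\eta}{1-2d\eta}\le\frac{1+\varepsilon/2}{1-\varepsilon/5}\le1+\varepsilon.$$

The number of seeds is $(\log N)^{O(\log\log N)}$, so all tunnels can be listed in polynomial time. ∎

**Proof of Proposition 5:** Compute the decomposition. By removing repeated clusters, we may assume that every non-singleton cluster has at least two children. For each non-root cluster $C$, put $m_C=\lceil\log u(C)\rceil$.

*The virtual fat-tree.* Each cluster has a gadget, and each non-root gadget has an *exit* of dimension $m_C$. The gadget of a singleton consists of its exit alone.

For a cluster $C$ with children $C_j$, let $M=\lceil\log\sum_j2^{m_{C_j}}\rceil$. Then

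$$u(C)\le\sum_ju(C_j)\le2^M<4\sum_ju(C_j)\le4n^6.$$

So $M\le\nu$, and $m_C\le M$ if $C$ is not the root. By Kraft's inequality, there are prefix-free binary words $\omega_j$ of lengths $M-m_{C_j}$. Build the gadget as follows.

1. Take the trie of these words, and give a node at depth $b$ dimension $M-b$.
2. Join each leaf $\omega_j$ to the exit of $C_j$. Both have dimension $m_{C_j}$.
3. Unless $C$ is the root cluster, attach to the trie root a chain with dimensions $M-1,\ldots,m_C$. Its last node is the exit. If $M=m_C$, the trie root itself is the exit.

The gadgets form a tree with degree at most 3, in which paths have at most $\ell=2h(2\nu+1)$ edges. In the associated fat-tree, every switch has degree at most 6.

*Virtual loads.* Give each commodity $i$ exactly $k$ tokens of weight $x_i/k\le1$. They follow the tree path between the singleton gadgets of its endpoints. There are at most $n^4$ tokens, so $\nu$-bit names suffice.

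Since $x$ is routable, the weight with exactly one end in a cluster $C$ is at most $u(C)\le2^{m_C}$. This bounds the weight on the chain of $C$ and on the edge joining its exit to the parent gadget. The trie edge above a word $\omega$ carries at most

$$\sum_{j:\ \omega_j\text{ extends }\omega}2^{M-|\omega_j|}\le2^{M-|\omega|}.$$

Thus $\mu_\tau\le2^{m(\tau)}$ for every tree edge. With $\eta=1/(2\ell)$, (5) bounds the load on every virtual link by $O(2^g)$. Each token has $\nu^{O(\log(2\nu/g))}$ lifts.

*Placing the switches.* Place all switches of a singleton's gadget at that node.

For a non-singleton cluster $C$ and $s\in C$, let $\beta_C(s)$ be the capacity of the links at $s$ that leave the child containing $s$. The gadget of $C$ has at most

$$(M+2)2^M\le4(\nu+2)\sum_{s\in C}\beta_C(s)$$

switches. Place them inside $C$, with at most $4(\nu+2)\beta_C(s)$ at each node $s$.

Fix a non-root cluster $A$, and consider the virtual links with exactly one end placed in $A$. That end belongs to the gadget of a strict ancestor of $A$, or of a cluster contained in $A$.

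- For a strict ancestor $C$, we have $\sum_{s\in A}\beta_C(s)\le u(A)$, since $A$ lies within one child of $C$. All strict ancestors together therefore account for at most $24h(\nu+2)u(A)$ links.
- The gadgets of clusters contained in $A$ are placed entirely in $A$. The only links leaving their union lie over the edge joining the exit of $A$ to its parent. There are $2^{m_A}<2u(A)$ of these.

*Mapping the links.* Put a unit demand between the placed ends of each virtual link. We have shown that $O(\log^2n)\,u(A)$ units cross each cluster $A$. By the decomposition theorem, these demands have an MCF routing with utilization $W=O(\log^4n\log\log n)$. An LP finds one.

We round this routing by Raghavan's method [16]. Choosing one path for each virtual link, independently according to its flow, gives

$$\mathbb E\sum_e2^{\mathrm{load}_e/c_e}\le n^2\exp(W),$$

because $c_e\ge1$ and $2^t\le1+t$ on $[0,1]$. The conditional expectations are efficiently computable. Fixing the paths one at a time therefore yields deterministically one path per virtual link, with utilization $O(W+\log n)$.

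Replace each virtual link in each lift by its physical path, and erase loops. These paths are the tunnels, and they do not depend on $x$. Multiplying the virtual load bound by the utilization of the embedding gives the proposition. ∎

**Proof of Proposition 6:** We may assume $k\le n^2$, since one commodity's flow can be decomposed into at most $n^2$ paths without increasing any load.

For $\theta=2^j$ with $j\in\mathbb Z$, let $G_\theta$ consist of the links with $c_e\ge\theta$, with capacities

$$c^\theta_e=\min\{\lfloor c_e/\theta\rfloor,\ n^4\}.$$

Let $b_i$ be the largest bottleneck capacity of a path for commodity $i$. Give $i$ one such widest path. For each $\theta$ with $b_i/n^4\le\theta\le b_i$, also give it the tunnels obtained by applying Proposition 5 to its component of $G_\theta$.

Each commodity uses $O(\log n)$ values of $\theta$, so the construction takes polynomial time. Let $\Gamma$ be the utilization bound in Proposition 5.

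Fix $x\ne0$ and a $k$-tunnel design $T'$. Scale $x$ so that $U(T',x)=1$, and fix a routing attaining this value. For each $x_i>0$, let $\theta_i$ be the power of two satisfying

$$\frac{x_i}{4k}<\theta_i\le\frac{x_i}{2k}.$$

A tunnel of $T'_i$ containing a link of capacity below $\theta_i$ carries less than $\theta_i$. Together, such tunnels carry less than $x_i/2$. Discard them, and scale up the remaining flow by a factor of at most two. Each commodity $i$ is now routed on links of $G_{\theta_i}$, and every link carries at most $2c_e$. In particular, $\theta_i\le b_i$.

If $\theta_i<b_i/n^4$, then $x_i<4b_i/n^2$. Route all such commodities on their widest paths. Every link on the path of $i$ has $c_e\ge b_i$, so together they add at most $4c_e$ to link $e$.

Group the other commodities by $\theta_i$. Let $x^\theta$ be the demand of group $\theta$, divided by $4\theta$. Its entries are below $k$, and its total is at most $n^4$. The modified routing above, divided by $4\theta$, carries it in $G_\theta$ with load at most

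$$\min\{c_e/(2\theta),\ n^4\}\le c^\theta_e.$$

Hence Proposition 5 applies to $x^\theta$. After undoing the scaling, our tunnels carry group $\theta$ with load at most $4\theta\Gamma c_e^\theta$. Summing over groups, the load on $e$ is at most

$$4c_e+4\Gamma\sum_{\theta\le c_e}\min\{c_e,\theta n^4\}\le4c_e+4\Gamma(4\log n+3)c_e.$$

Taking $g=1$ proves the first assertion. Taking $g=\lceil(\varepsilon/2)\log n\rceil$ proves the second. ∎
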